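# A Short Convergence Proof for a Compressed Primal-Dual Algorithm in Nonconvex Nonsmooth Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhang, Shen, Zhao and Luo (2021) showed that a decentralized primal-dual algorithm with compressed messages finds an $\epsilon$-solution of a nonconvex nonsmooth problem in $\mathcal O(1/\epsilon^2)$ iterations. We give a short, self-contained proof of their theorem, with explicit step sizes and constants. It rests on two observations. First, consecutive proximal Lagrangians differ by an affine function, so the change of a two-term potential is bounded by one value of that function. Second, the primal step and the compressor both contract toward a moving target, so the same recursion controls both errors. The proof needs no primal descent estimate, no primal error bound and no differentiability of a value function. It also shows that a locally computable starting point improves the dependence of the iteration bound on the compression parameter from $1/\delta^2$ to $1/\delta$.

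## 1 Introduction

This paper concerns the problem

$$\min_{w\in\mathbb R^n}\ \frac1N\Big(\sum_{i=1}^N f_i(w)+h_1(w)\Big),\tag{1}$$

to be solved by the $N\ge2$ nodes of an undirected graph $G=(V,E)$. The smooth, possibly nonconvex loss $f_i$ is private to node $i$, and messages travel only along edges. The convex function $h_1$ models regularizers and constraints. As in Chen et al. (2021), all nonsmooth terms are assigned to the first node. Giving each node a copy $x_i$ of the variable turns (1) into

$$\min_{x_1,\dots,x_N}\ \frac1N\Big(\sum_{i=1}^N f_i(x_i)+h_1(x_1)\Big)\qquad\text{s.t. } x_i=x_j\ \text{ for all }(i,j)\in E.\tag{2}$$

Chen et al. (2021) proposed a single-loop primal-dual method for (2) in which each node sends one compressed vector per iteration. Their main theorem says that one of the first $T$ iterates has KKT residual $\mathcal O(1/\sqrt T)$. Their analysis uses the framework of Zhang & Luo (2020), whose potential combines a proximal Lagrangian, its dual function and a Moreau envelope. In that framework each term has its own descent or ascent estimate. The resulting cross terms are then reconciled through error bounds and Lipschitz estimates for several solution maps.

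We show that much of this work can be avoided. We remove the primal iterate from the potential and treat the proximal gradient step as a second compressor. What remains of the potential is estimated in one step. This recovers the theorem, including its dependence on the step sizes, the graph and the initial potential, from textbook facts about strongly convex functions.

## 2 Related Work

The three-term potential originates in Zhang & Luo (2020). Their argument consists of three descent lemmas, three Lipschitz estimates for solution maps, smoothness of the envelope via Danskin's theorem, and primal and dual error bounds. Zhang & Luo (2022) make the dual error bound global for polyhedral constraints. Variants of the potential are used for min-max problems by Zhang et al. (2020), for stochastic problems by Huang et al. (2025), and with dual acceleration by Li et al. (2026).

The closest work is Chen et al. (2021). The algorithm and the theorem are theirs, as is the idea of obtaining a dual error bound from the Laplacian with the first node deleted. Our Lemma 1 is an explicit form of their Lemma 2, and the compression estimate inside our Lemma 3 is their Lemma 3. We prove both here. Compressing differences to a tracking variable goes back at least to Koloskova et al. (2019). Our comparison is with the outline in Section 3.1 of Chen et al. and with the full proofs of Zhang & Luo; we have not consulted the supplementary file of Chen et al.

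Several other ideas are borrowed. Potentials of the form "value function plus inner gap" are used for alternating gradient descent ascent by Yang et al. (2020). Bounding the change of a minimum by reusing a minimizer is standard; see Davis & Drusvyatskiy (2019) and the dual ascent lemma of Zhang & Luo (2020). Inner iterates that contract toward a moving solution appear in Lin et al. (2020) and Zhang et al. (2026). Our final step is a small-gain argument, a technique used in distributed optimization by Nedić et al. (2017). Our contribution is to reduce the analysis of this algorithm to one affine evaluation and one kind of tracking recursion. Table 1 compares the proofs.

| Analysis | Terms in potential | Primal iterate in potential | Gradient of a value function | Compression |
|---|---|---|---|---|
| Zhang & Luo (2020, 2022) | 3 | yes | used | - |
| Zhang et al. (2020) | 3 | yes | used | - |
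| Huang et al. (2025) | 3 | yes | used | - |
| Chen et al. (2021) | 3 | yes | used | covered |
| This paper | 2 | no | not used | covered |

Table 1: Analyses of smoothed primal-dual methods.

## 3 Algorithm

Let $W$ be the signed edge-node incidence matrix of $G$, and let $A=W\otimes I_n$. With $f(x)=\frac1N\sum_i f_i(x_i)$ and $h(x)=\frac1N h_1(x_1)$, problem (2) asks to minimize $f+h$ subject to $Ax=0$. Define

$$K(x,y,z)=f(x)+y^TAx+\frac p2\|x-z\|^2 .$$

In stacked form, Algorithm 2 of Chen et al. (2021) starts from $x^0,y^0,z^0$ and $\hat x^0=x^0$, and repeats

$$\begin{aligned}
x^{t+1}&=\operatorname{prox}_{ch}\big(x^t-c\nabla_xK(x^t,y^t,z^t)\big),\\
\hat x_i^{t+1}&=\hat x_i^t+C(x_i^{t+1}-\hat x_i^t),\qquad i=1,\dots,N,\\
y^{t+1}&=y^t+\alpha A\hat x^{t+1},\\
z^{t+1}&=z^t+\beta(x^{t+1}-z^t).
\end{aligned}\tag{3}$$

Here $C$ is the compressor and $\operatorname{prox}_{ch}(a)=\arg\min_x\{h(x)+\frac1{2c}\|x-a\|^2\}$. The nodes store the blocks of $A^Ty^t$, so that only the outputs of $C$ are transmitted during the iteration. Their Algorithm 1 is the case in which $C$ is the identity.

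### 3.1 The idea of the proof and the tracking framework

Write $F_t=K(\cdot,y^t,z^t)+h$. If each $\nabla f_i$ is $L$-Lipschitz and $p>L/N$, then $K(\cdot,y,z)$ is $m$-strongly convex with an $L_K$-Lipschitz gradient, where

$$m=p-L/N,\qquad L_K=p+L/N.$$

So $F_t$ has a unique unconstrained minimizer and a unique consensus minimizer:

$$v^t=\arg\min_xF_t(x),\qquad u^t=\arg\min_{Ax=0}F_t(x).$$

Our potential is

$$\Psi^t=2F_t(u^t)-F_t(v^t).$$

Let $\underline f$ be the optimal value of (1). Since $F_t(v^t)\le F_t(u^t)$ and $Au^t=0$,

$$\Psi^t\ge F_t(u^t)\ge\underline f.\tag{4}$$

In the notation of Chen et al., $F_t(v^t)=d(y^t,z^t)$ and $F_t(u^t)=M(z^t)$, and their potential is

$$\Phi^t=F_t(x^t)-2F_t(v^t)+2F_t(u^t).$$

We use $\Phi^0$ only to express our bound in their terms.

In an ideal run, $x^{t+1}$ and $\hat x^{t+1}$ would both equal $v^t$. In the actual run, $x$ follows $v$ and $\hat x$ follows $x$. We collect both lags and the motion of the target in

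$$e_t=\|x^t-v^t\|+\|\hat x^{t+1}-x^{t+1}\|+\|v^{t+1}-v^t\|.$$

Let $\lambda_1$ and $\lambda_2$ be the largest and the smallest nonzero eigenvalues of $W^TW$, equivalently of $A^TA$. Our aim is to bound the sum of the residuals

$$D_t=\alpha\|Av^t\|^2+p\beta\|x^{t+1}-z^t\|^2+\alpha\lambda_1e_t^2 .$$

Let $\lambda$ be the smallest eigenvalue of $W^TW$ with its first row and column deleted. When $h=0$, set $\lambda=\lambda_2$ instead. Connectivity and eigenvalue interlacing give $0<\lambda\le\lambda_2\le\lambda_1$. The ratio $\gamma=\lambda_1/\lambda$ is the graph constant of Chen et al.

The following three lemmas hold under the hypotheses of Theorem 1. The first compares the two minimizers.

**Lemma 1 (The two minimizers).** *For every $t$,*

$$\|u^t-v^t\|^2\le\frac{L_K}{m\lambda}\|Av^t\|^2 .$$

The second uses the affine function $F_{t+1}-F_t$. Its value at $2u^t-v^{t+1}$ bounds the change of the potential, and its slope bounds the motion of $v^t$.

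**Lemma 2 (One step).** *For every $t$,*

$$\Psi^{t+1}-\Psi^t\le-\tfrac14D_t+\alpha\lambda_1e_t^2,\qquad \|v^{t+1}-v^t\|^2\le\frac{3\alpha\lambda_1}{m^2}D_t .$$

The third bounds the lags by the motion of the target. Here $\delta$ is the accuracy of the compressor (Assumption 2).

**Lemma 3 (Tracking).** *For every $T\ge1$,*

$$\sum_{t<T}e_t^2\le\frac4{(cm\delta)^2}\Big(\|x^0-v^0\|^2+\sum_{t<T}\|v^{t+1}-v^t\|^2\Big).$$

Substituting these bounds into one another bounds $\sum D_t$ by a constant plus $\mathcal O(\alpha^2)\sum D_t$, and the last term is absorbed when $\alpha$ is small. The complete proofs are in Appendix A.

## 4 Theoretical Analysis

### 4.1 Stationary solutions of problem (2)

We keep the accuracy measure of Chen et al. (2021).

**Definition 1.** *A pair $(x,y)$ is an $\epsilon$-solution if $\frac L{\sqrt{N\lambda_2}}\|Ax\|\le\epsilon$ and some $\nu\in\nabla f(x)+\partial h(x)+A^Ty$ satisfies $\sqrt N\|\nu\|\le\epsilon$.*

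### 4.2 Assumptions

The assumptions are also theirs.

**Assumption 1.** *Each $f_i$ has an $L$-Lipschitz gradient, $h_1$ is proper, closed and convex, and (1) has a finite minimum $\underline f$.*

**Assumption 2.** *There is $\delta\in(0,1]$ such that $\|C(w)-w\|\le(1-\delta)\|w\|$ for all $w\in\mathbb R^n$.*

**Assumption 3.** *$G$ is a connected graph.*

### 4.3 The main result

**Theorem 1.** *Under Assumptions 1–3, let $p>L/N$, $0<c\le1/L_K$, and*

$$0<\alpha\le\frac{cm^2\delta}{10\lambda_1},\qquad 0<\beta\le\frac{c^2mL_K\lambda}{10p}\,\alpha .\tag{5}$$

*Then for every $T\ge1$ there is $s\in\{0,\dots,T-1\}$ for which $(x^{s+1},y^s)$ is a $B/\sqrt T$-solution, where*

$$B=4\sqrt\Delta\,\max\Big\{\frac L{\sqrt{N\lambda_2\alpha}},\ \sqrt{\frac{Np}\beta}\Big\},\qquad
\Delta=\Psi^0-\underline f+\frac{4\alpha\lambda_1}{(cm\delta)^2}\|x^0-v^0\|^2 .$$

*Moreover, with $\bar\alpha=c^2m^3\delta^2/(10\lambda_1)$,*

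$$\Delta\le\max\{1,\alpha/\bar\alpha\}\,(\Phi^0-\underline f).\tag{6}$$

**Remark 1 (The original theorem).** For $\alpha$ and $\beta$ below suitable thresholds, Theorem 1 of Chen et al. asserts the same conclusion with

$$B=\mathcal O\Big(\sqrt{\Phi^0-\underline f}\,\big(B_c+B_\alpha+B_\beta\big)\Big).$$

Here $B_c\ge0$ does not depend on $\alpha$ or $\beta$, and

$$B_\alpha=\frac L{\sqrt{N\lambda_2\alpha}},\qquad B_\beta=\sqrt{\frac p\beta}+L\sqrt{\frac{\lambda_1\beta}{\lambda_2pN}}.$$

For $\alpha\le\bar\alpha$ and $\beta$ as in (5), our theorem gives $B\le4\sqrt{\Phi^0-\underline f}\,(B_\alpha+\sqrt NB_\beta)$. This is their bound without the term $B_c$. The factor $\sqrt N$ is not a loss: Example 2 in Appendix B shows that their $\mathcal O(\cdot)$ must contain it.

**Remark 2 (The condition on $p$).** The original statement prints $p>-L/N$. This is a sign misprint. Its bound is defined only for $p>0$, and Example 1 shows that it fails for $0<p\le L/N$.

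The theorem also yields the explicit rate in Corollary 1 of Chen et al., and a better one after a warm start.

**Corollary 1.** *Let $c=N/(3L)$, $p=2L/N$ and $\tau=2\delta^2+(1-\delta)^2$.*

1. *If $\alpha=\dfrac{L\delta^2}{24N\lambda_1\tau}$ and $\beta=\dfrac{\delta^2}{1536\gamma\tau+12\delta^2}$, then $B=\mathcal O\Big(\sqrt{(\Phi^0-\underline f)L\gamma/\delta^2}\Big)$, with an absolute constant.*
2. *If $x^0=v^0$, $\alpha=\dfrac{L\delta}{30N\lambda_1}$ and $\beta=\dfrac\delta{1800\gamma}$, then $B=240\sqrt{(\Phi^0-\underline f)L\gamma/\delta}$.*

**Remark 3.** Part 1 uses the parameters of Chen et al., except that we restore a factor $1/N$ in $\alpha$. Without it the iteration can diverge (Example 3). In part 2, $F_0$ is separable, so each node obtains its block of $v^0$ from a local strongly convex problem.

## 5 Conclusion

We have given a short proof of the $\mathcal O(1/\epsilon^2)$ complexity theorem of Chen et al. (2021). Once the primal iterate is removed from the potential, one affine function accounts for the updates of $y$ and $z$, and one tracking argument accounts for the primal step and the compression. The same proof gives explicit thresholds and, after a local warm start, an iteration bound that is linear in $1/\delta$.

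## Appendix A: Proofs

### A.1 Preliminaries

We use three standard facts (see Beck, 2017, Chapters 5 and 6).

- **(F1)** If $F$ is proper, closed and $m$-strongly convex with minimizer $v$, then $F(x)-F(v)\ge\frac m2\|x-v\|^2$, and $\|g\|\ge m\|x-v\|$ for all $g\in\partial F(x)$.
- **(F2)** If $\nabla k$ is $L_K$-Lipschitz, then $k(x')\le k(x)+\langle\nabla k(x),x'-x\rangle+\frac{L_K}2\|x'-x\|^2$. If $k$ is also $m$-strongly convex and $0<c\le1/L_K$, then $I-c\nabla k$ is $(1-cm)$-Lipschitz.
- **(F3)** The proximal map of a proper closed convex function is nonexpansive.

The point $v^t$ is fixed by the map that sends $x^t$ to $x^{t+1}$. Hence (F2) and (F3) give

$$\|x^{t+1}-v^t\|\le(1-cm)\|x^t-v^t\|,\qquad\text{and so}\qquad\|x^{t+1}-x^t\|\le2\|x^t-v^t\|.\tag{7}$$

Since $m\le p\le L_K\le1/c$ and $mL_K\le p^2$, the conditions (5) imply

$$p\beta\le\frac{\alpha\lambda m}{10L_K}\le\frac{\alpha\lambda_1}{10},\qquad\frac\beta{pc^2}\le\frac{\alpha\lambda_1}{10},\qquad\beta\le\frac12.\tag{8}$$

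### A.2 Proof of Lemma 1

Write $v=v^t$ and let $\bar v=(v_1,\dots,v_1)$. Since $h$ depends only on the first block, $h(\bar v)=h(v)$, and $\nabla_xK(v,y^t,z^t)$ vanishes outside that block. The first block of $\bar v-v$ is zero, so this gradient is orthogonal to $\bar v-v$. Also $\|Av\|^2=\|A(v-\bar v)\|^2\ge\lambda\|v-\bar v\|^2$. By (F1), feasibility of $\bar v$, and (F2),

$$\frac m2\|u^t-v\|^2\le F_t(u^t)-F_t(v)\le F_t(\bar v)-F_t(v)\le\frac{L_K}2\|\bar v-v\|^2\le\frac{L_K}{2\lambda}\|Av\|^2.$$

If $h=0$, the whole gradient vanishes. The same chain then holds with $\lambda=\lambda_2$ and with $\bar v$ the orthogonal projection of $v$ onto $\ker A$. ∎

### A.3 Proof of Lemma 2

We have $F_{t+1}=F_t+\Lambda$, where

$$\Lambda(x)=\alpha\langle A\hat x^{t+1},Ax\rangle+\frac p2\big(\|x-z^{t+1}\|^2-\|x-z^t\|^2\big)$$

is affine in $x$. By minimality, $F_{t+1}(u^{t+1})\le F_{t+1}(u^t)$ and $F_t(v^t)\le F_t(v^{t+1})$. Therefore

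$$\Psi^{t+1}-\Psi^t\le2\Lambda(u^t)-\Lambda(v^{t+1})=\Lambda(w),\qquad w=2u^t-v^{t+1}.\tag{9}$$

We bound the two terms of $\Lambda(w)$. By (7) and the definition of $e_t$,

$$\max\big\{\|x^{t+1}-v^t\|,\ \|\hat x^{t+1}-v^t\|\big\}+\|v^{t+1}-v^t\|\le e_t.\tag{10}$$

For the first term, $Aw=-Av^{t+1}$. Expanding $\|a+b+b'\|^2\ge0$ shows that

$$-2\langle a+b,a+b'\rangle\le-\|a\|^2+\|b\|^2+\|b'\|^2.$$

Take $a=Av^t$, $b=A(\hat x^{t+1}-v^t)$ and $b'=A(v^{t+1}-v^t)$. With (10), this gives

$$\alpha\langle A\hat x^{t+1},Aw\rangle\le-\frac\alpha2\|Av^t\|^2+\frac{\alpha\lambda_1}2e_t^2.\tag{11}$$

For the second term, $z^{t+1}=(1-\beta)z^t+\beta x^{t+1}$ gives the identity

$$\|w-z^{t+1}\|^2=(1-\beta)\|w-z^t\|^2+\beta\|w-x^{t+1}\|^2-\beta(1-\beta)\|x^{t+1}-z^t\|^2.$$

By (10) and the Cauchy–Schwarz inequality,

$$\|w-x^{t+1}\|^2\le\big(2\|u^t-v^t\|+e_t\big)^2\le5\big(\|u^t-v^t\|^2+e_t^2\big).$$

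Lemma 1 and (8) now yield

$$\begin{aligned}
\frac p2\big(\|w-z^{t+1}\|^2-\|w-z^t\|^2\big)
&\le\frac{5p\beta}2\big(\|u^t-v^t\|^2+e_t^2\big)-\frac{p\beta}4\|x^{t+1}-z^t\|^2\\
&\le\frac\alpha4\|Av^t\|^2+\frac{\alpha\lambda_1}4e_t^2-\frac{p\beta}4\|x^{t+1}-z^t\|^2.
\end{aligned}$$

Adding (11) gives $\Lambda(w)\le-\frac14D_t+\alpha\lambda_1e_t^2$. By (9), this proves the first claim.

For the second claim, $0\in\partial F_t(v^t)$ implies $\nabla\Lambda\in\partial F_{t+1}(v^t)$. By (F1) and (10),

$$\begin{aligned}
m\|v^{t+1}-v^t\|&\le\|\nabla\Lambda\|=\|\alpha A^TA\hat x^{t+1}-p\beta(x^{t+1}-z^t)\|\\
&\le\alpha\sqrt{\lambda_1}\|Av^t\|+\alpha\lambda_1e_t+p\beta\|x^{t+1}-z^t\|.
\end{aligned}$$

Since $p\beta\le\alpha\lambda_1$, the square of the right side is at most $3\alpha\lambda_1D_t$. ∎

### A.4 Proof of Lemma 3

Put $r_t=\|x^t-v^t\|$ and $q_t=\|\hat x^{t+1}-x^{t+1}\|$, so that $q_{-1}=0$. By (7) and Assumption 2,

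$$\begin{aligned}
r_{t+1}&\le(1-cm)\,r_t+\|v^{t+1}-v^t\|,\\
q_t&\le(1-\delta)\|x^{t+1}-\hat x^t\|\le(1-\delta)\,q_{t-1}+2(1-\delta)\,r_t .
\end{aligned}$$

Regard $r,q,e$ as vectors indexed by $t=0,\dots,T-1$, and let $S^2=r_0^2+\sum_{t<T}\|v^{t+1}-v^t\|^2$. The triangle inequality in $\mathbb R^T$ gives

$$\|r\|\le(1-cm)\|r\|+S,\qquad\|q\|\le(1-\delta)\|q\|+2(1-\delta)\|r\|.$$

Thus $\|r\|\le S/(cm)$ and $\|q\|\le2(1-\delta)\|r\|/\delta$. Since $cm\le1$,

$$\|e\|\le\|r\|+\|q\|+S\le\frac{2-\delta}{cm\delta}S+S\le\frac{2S}{cm\delta}.\qquad∎$$

### A.5 Proof of Theorem 1

Sum the first inequality of Lemma 2 and use (4). Then apply Lemma 3 and the second inequality of Lemma 2:

$$\frac14\sum_{t<T}D_t\le\Psi^0-\underline f+\alpha\lambda_1\sum_{t<T}e_t^2\le\Delta+12\Big(\frac{\alpha\lambda_1}{cm^2\delta}\Big)^2\sum_{t<T}D_t .$$

By (5), the last coefficient is at most $12/100<1/8$. Hence $\sum_{t<T}D_t\le8\Delta$, and some $s<T$ has $D_s\le8\Delta/T$.

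By (10), the consensus residual satisfies

$$\alpha\|Ax^{s+1}\|^2\le2\alpha\|Av^s\|^2+2\alpha\lambda_1e_s^2\le2D_s.$$

For stationarity, let $Q=I-c\nabla_xK(\cdot,y^s,z^s)$. The primal update means that $(Q(x^s)-x^{s+1})/c\in\partial h(x^{s+1})$. Consequently

$$\nu:=\frac{Q(x^s)-Q(x^{s+1})}c-p(x^{s+1}-z^s)\in\nabla f(x^{s+1})+\partial h(x^{s+1})+A^Ty^s.$$

By (F2) and (7), $\|Q(x^s)-Q(x^{s+1})\|\le2e_s$. With (8),

$$\frac\beta p\|\nu\|^2\le\frac{8\beta}{pc^2}e_s^2+2p\beta\|x^{s+1}-z^s\|^2\le2D_s.$$

As $2D_s\le16\Delta/T$, both conditions of Definition 1 hold with $\epsilon=B/\sqrt T$.

Finally, (F1) gives

$$\Phi^0=\Psi^0+F_0(x^0)-F_0(v^0)\ge\Psi^0+\frac m2\|x^0-v^0\|^2.$$

Together with (4) and $\frac{4\alpha\lambda_1}{(cm\delta)^2}\le\frac m2\cdot\frac\alpha{\bar\alpha}$, this proves (6). ∎

### A.6 Proof of Corollary 1

Here $m=L/N$, $L_K=3m$ and $cm=1/3$. The conditions (5) become $\alpha\le\frac{m\delta}{30\lambda_1}$ and $\beta\le\frac{\alpha\lambda}{60m}$. Under them, the second entry of the maximum in $B$ is the larger one, so $B=4\sqrt{2L\Delta/\beta}$.

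In part 2, both conditions hold with equality and $\Delta=\Phi^0-\underline f$, which gives the stated value.

In part 1, $\tau=3\delta^2-2\delta+1$ satisfies $\frac23\le\tau\le2$ and $\tau\ge\frac54\delta$ on $(0,1]$. The last inequality gives the condition on $\alpha$, and $\beta\le\frac{\delta^2}{1440\gamma\tau}=\frac{\alpha\lambda}{60m}$. Moreover $\alpha/\bar\alpha=\frac{15}{4\tau}<6$ and $1/\beta\le3084\gamma/\delta^2$. The claim follows from (6). ∎

## Appendix B: Examples for Remarks 1–3

These examples justify our reading of the original statements and play no part in the proof. In all three, $n=1$, $h=0$, $\delta=1$, and $\alpha,\beta$ are positive with $\beta\le1$.

**Example 1 (The condition $p>L/N$ is needed).** Let $N=2$ and $0<p\le L/2$. Take $f_1(w)=-pw^2$ and $f_2(w)=pw^2$, and start from $x^0=(1,0)$, $y^0=0$, $z^0=0$. Then $F_0(x)=px_2^2$ and $\Phi^0=\underline f=0$, so the original bound gives $B=0$. But $x^1=x^0$ violates $Ax=0$. The conclusion therefore fails at $T=1$ for all step sizes.

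**Example 2 (The factor $\sqrt N$ is needed).** Take $f_i(w)=\frac L2w^2$, $c=N/(3L)$ and $p=2L/N$. Start from $x^0=z^0=\mathbf 1$ and $y^0=0$. Then $\Phi^0-\underline f=L/2$, $y^t=0$ and $x^{t+1}=\frac23(1-\beta/3)^t\mathbf 1$. For $s<T=\lceil1/\beta\rceil$,

$$\sqrt N\|\nabla f(x^{s+1})\|=\tfrac23L(1-\beta/3)^s\ge\tfrac49L.$$

So every valid $B$ is at least $\frac49L/\sqrt\beta=\frac49\sqrt{(\Phi^0-\underline f)Np/\beta}$. For fixed $\alpha$, we have $\sqrt\beta\,(B_c+B_\alpha+B_\beta)\to\sqrt p$ as $\beta\to0$. The constant implied in the original bound is thus at least $\frac49\sqrt N$.

**Example 3 (The factor $1/N$ in $\alpha$ is needed).** Take $f=0$ and the parameters printed in Corollary 1 of Chen et al., for which $c\alpha\lambda_1=N/144$. Restrict $x$, $A^Ty$ and $z$ to multiples of a top eigenvector of $A^TA$. Then (3) is a linear map on $\mathbb R^3$ with trace

$$(1-cp)+(1-c\alpha\lambda_1)+(1-\beta+\beta cp)\le3-N/144.$$

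For $N>864$ the trace is below $-3$, so the map has an eigenvalue outside the unit disc.
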